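# Sharp Thresholds for Ocular Dominance Under Multiplicative Constraints in Excitatory Hebbian Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

On a single output cell, a linear Hebbian rule with a multiplicative constraint cannot segregate two positively correlated eyes. We ask how strongly the eyes may be correlated and still segregate in a full layer. We assume that lateral interactions and input correlations are purely excitatory (completely positive matrices), and that the between-eye correlation is a fraction $\kappa>0$ of the within-eye correlation. We study fixed points with positive weights.

If only output cells are constrained, or if the constraints conserve sums of squared weights, no fixed point is segregated. If input cells conserve their total strength, segregation is possible. Its threshold is set by the ratio $\rho$ of the strongest to the weakest synapse from a retinal position. With $d=(\sqrt\rho-1)/(\sqrt\rho+1)$, the threshold is $\kappa=d^2/(2+d^2)$ when only input cells are constrained, and $\kappa=d^2/(2-d^2)$ when output cells are constrained too. Above the threshold, no network has a segregated fixed point with ratio at most $\rho$. Below it, some network has a stable one. As $\rho$ grows, the two thresholds tend to $1/3$ and $1$.

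We also show that a uniform layer with disc-shaped arbors and Gaussian correlations is linearly unstable to ocular dominance columns, provided $\kappa$ and the range of lateral excitation are small enough.

---

In some animals, ocular dominance columns develop while both eyes are seeing the same world. A model of their development should therefore tolerate positive correlations between the eyes. Miller and MacKay [12] showed that this requirement separates two ways of conserving synaptic strength. On one output cell, a subtractive constraint lets correlated eyes segregate, whereas a multiplicative constraint selects the principal eigenvector, which is binocular.

Later authors have treated this as a general limitation of linear Hebbian models [5, 6]. Segregation of correlated eyes has instead been obtained from subtractive constraints [11], from nonlinear competition among output cells [4, 8], or from nonlinear Hebb rules [5, 6].

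The single-cell argument, however, has one decay rate, shared by both eyes. In a layer, a constraint can also act on each *input* cell [10, 11], and an input cell belongs to only one eye. Miller and MacKay formulated such constraints, but did not analyze them in detail. They proposed as a heuristic that multiplicative constraints in a layer only stabilize the amplitude of the dominant pattern [12, section 3 and Appendix C]. Simulations have shown that the site of normalization can matter greatly [3]. It is also known that multiplicative conservation of total strength is not an orthogonal projection of the linear Hebbian gradient [13]. We know of no earlier determination of how much correlation such constraints can overcome.

Intuitively, an input constraint can turn excitation into inhibition. When Hebbian growth favors some of an axon's synapses, the axon's decay rate rises and its other synapses shrink. A synapse counts toward the axon's budget in proportion to its strength, but toward the Hebbian energy in proportion to its strength squared. When strengths are unequal, many weak synapses can set the decay rate of a few strong ones that drive the network. The greater the inequality, the more correlation can be overcome.

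In this paper we make this relationship exact, and then show that the same mechanism operates in a spatially uniform layer.

## 1 A Simple Example of Segregation Without Inhibition

Take two retinal positions and four output cells, $e_1,e_2,f_1,f_2$. At position $\alpha$, each eye makes one synapse of strength about $1$ onto $e_\alpha$, and 1000 synapses of strength about $0.01$ onto $f_\alpha$.

The lateral interactions are $I(e_1,e_1)=1$, $I(e_1,f_2)=I(f_2,e_1)=0.1$ and $I(f_2,f_2)=0.01$, together with the same values with 1 and 2 exchanged. All others are zero. Any two inputs have correlation $1$ if they serve the same eye, and $0.2$ otherwise.

If only output cells conserve their total strength, every fixed point is binocular. Now let the input cells conserve theirs as well, and suppose $e_1$ slightly favors the left eye. This increases left-eye growth on $f_2$. Since $f_2$ holds most of the strength from position 2, the left-eye input at that position must raise its decay rate. Its synapse onto $e_2$ weakens, so $e_2$ comes to favor the right eye. By the mirror-image path, this pushes $e_1$ further toward the left eye.

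The difference grows until it reaches a stable state in which $e_1$ takes 94% of its input from the left eye and $e_2$ takes 94% from the right. The binocular state of this network is unstable for every between-eye correlation below $81/161$. These numbers are derived in the proof of Theorem 4.

## 2 Multiplicative Constraints for Two Eyes and a Layer of Output Cells

### 2.1 Formulation of the dynamics

There are finitely many output cells $x$ and retinal positions $\alpha$. A *connection* $i=(x,\alpha)$ consists of $A_i>0$ synapses from each eye $E\in\{L,R\}$, each of strength $w_i^E>0$. We write $i\in\alpha$ for the connections from position $\alpha$.

For $i=(x,\alpha)$ and $j=(x',\alpha')$, let $K_{ij}=I(x,x')\,C(\alpha,\alpha')$. Here $I$ is the lateral interaction and $C$ the within-eye correlation. The between-eye correlation is $\kappa C$, with $0<\kappa<1$. Writing $E'$ for the eye opposite to $E$, the dynamics are

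$$\frac{d}{dt}w_i^E=h_i^E-(a_x+b_\alpha^E)\,w_i^E,\qquad h_i^E=\frac1{1+\kappa}\sum_jK_{ij}A_j\,(w_j^E+\kappa w_j^{E'}).\tag{1}$$

The factor $1/(1+\kappa)$ only sets the unit of time.

The rate $a_x$ enforces a constraint on output cell $x$, and $b_\alpha^E$ enforces one on input cell $(\alpha,E)$. The rate of an unconstrained cell is zero. As in [12], an M1 constraint conserves $\sum Aw$ over a cell's synapses, and an M2 constraint conserves $\sum Aw^2$. When both layers are constrained, all constraints are enforced simultaneously and exactly.

The eyes are equivalent, so the input cells $(\alpha,L)$ and $(\alpha,R)$ have equal conserved totals. Stability always refers to perturbations within the constraint surface.

**Definition 1** *A network is excitatory if $I$ and $C$ have positive diagonals and are completely positive, that is, each is a sum of outer products of nonnegative vectors with themselves [1].*

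This covers Gaussian functions of distance, and any matrix of averaged products of nonnegative firing rates. It also covers $I=(1-B)^{-1}$ for a stable, symmetric, nonnegative lateral weight matrix $B$, because $(1-B)^{-1/2}$ is nonnegative. In an excitatory network,

$$K=\sum_\xi \mathbf k_\xi\mathbf k_\xi^{\mathrm T}\qquad\text{with nonzero vectors }\mathbf k_\xi\ge0.\tag{2}$$

**Definition 2** *A fixed point is binocular if $\mathbf w^L=\mathbf w^R$, and segregated otherwise. It has range at most $\rho$ if, at each position $\alpha$, the largest of the weights $w_i^L,w_i^R$ ($i\in\alpha$) is at most $\rho$ times the smallest.*

### 2.2 Sum and difference variables

Write $w_i^{L}=s_i(1+m_i)$ and $w_i^{R}=s_i(1-m_i)$, so that $m_i\in(-1,1)$ is the ocularity of connection $i$. Define

$$\theta=\frac{1-\kappa}{1+\kappa},\qquad H_i=\sum_jK_{ij}A_js_j,\qquad \Gamma_i=\frac{H_i}{s_i},\qquad P_{ij}=\frac{K_{ij}A_js_j}{H_i}.$$

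The matrix $P$ is stochastic. The Hebbian terms are $h_i^{L}=H_i(1+y_i)$ and $h_i^{R}=H_i(1-y_i)$, where $\mathbf y=\theta P\mathbf m$. Differentiating $\log(w_i^L/w_i^R)$ gives

$$\frac{d}{dt}m_i=\Gamma_i(y_i-m_i)-\delta_\alpha(1-m_i^2),\qquad \delta_\alpha=\tfrac12(b_\alpha^L-b_\alpha^R).\tag{3}$$

The output rates have dropped out. An M1 constraint on input cells requires

$$\sum_{i\in\alpha}A_is_im_i=0\qquad\text{for every }\alpha.\tag{4}$$

### 2.3 When the single-cell result survives

**Conclusion 1** *In an excitatory network, a segregated fixed point requires M1 constraints on input cells.*

**Theorem 1** *In an excitatory network, every fixed point is binocular if the input cells are unconstrained or have M2 constraints.*

This confirms the expectation of [12] in these cases, and we include it as a baseline. The M2 case is close to the known uniqueness of positive solutions of the multivariate eigenvalue problem [15].

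### 2.4 The thresholds under M1 input constraints

For $\rho>1$, define

$$d=\frac{\sqrt\rho-1}{\sqrt\rho+1},\qquad \kappa_{\rm in}(\rho)=\frac{d^2}{2+d^2},\qquad \kappa_{\rm both}(\rho)=\frac{d^2}{2-d^2}.\tag{5}$$

The quantity $d$ has the form of Birkhoff's contraction coefficient [2].

**Conclusion 2** *Among excitatory networks, the supremum of the correlations that allow a stable segregated fixed point of range at most $\rho$ is $\kappa_{\rm in}(\rho)$ under M1 constraints on input cells alone. It is $\kappa_{\rm both}(\rho)$ under M1 constraints on both layers.*

| $\rho$ | 4 | 10 | 100 | 1000 | $\to\infty$ |
|---|---|---|---|---|---|
| Output cells only | 0 | 0 | 0 | 0 | 0 |
| Input cells only | 0.053 | 0.119 | 0.251 | 0.306 | 1/3 |
| Both layers | 0.059 | 0.156 | 0.503 | 0.788 | 1 |

The conclusion follows from three theorems, proved in Appendix A. The first two give upper bounds that hold for any number of cells and any arbors.

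**Theorem 2** *Let an excitatory network have M1 constraints on input cells, with or without output constraints, and let $\kappa>\kappa_{\rm both}(\rho)$. Then every fixed point of range at most $\rho$ is binocular, and is linearly stable to differences between the eyes.*

**Theorem 3** *Let an excitatory network have M1 constraints on input cells only, and let $\kappa>\kappa_{\rm in}(\rho)$. Then every fixed point of range at most $\rho$ is binocular. In particular, if $\kappa\ge1/3$, every fixed point is binocular.*

The value $1/3$ has a simple origin. With input constraints alone, the fixed-point equations say that $\operatorname{artanh}m_i=\operatorname{artanh}y_i-\operatorname{artanh}\eta_\alpha$, where $\eta_\alpha$ is an average of $\mathbf y$ over the axon (Eq. 9). Normalization can thus at most double an ocular bias, while the Hebbian step multiplies it by at most $\theta$. Segregation needs $2\theta>1$, which is $\kappa<1/3$. Output constraints remove this limit, because they let different synapses of one axon decay at very different rates.

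**Theorem 4** *Let $\rho>1$.*

*(a) If $0<\kappa<\kappa_{\rm both}(\rho)$, some excitatory network with four output cells and M1 constraints on both layers has an asymptotically stable segregated fixed point of range at most $\rho$. If the range is not limited, then for every $\kappa\in(0,1)$ such a fixed point can contain cells that are arbitrarily close to monocular.*

*(b) If $0<\kappa<\kappa_{\rm in}(\rho)$, some excitatory network with eight output cells and M1 constraints on input cells only has an asymptotically stable segregated fixed point of range at most $\rho$.*

These fixed points are hyperbolic, so they survive small changes in $I$, $C$, $A$ and $\kappa$.

## 3 Constraints Given a Uniform Layer

The networks of Theorem 4 are built for the purpose, and their cells are not all alike. We now consider a standard translation-invariant model.

Let $x$ and $\alpha$ range over the plane, with integrals replacing sums in Eq. 1. Let $A=1$ for $|x-\alpha|\le1$, with no connections otherwise. Let $C$ and $I$ be Gaussian densities of widths $\sigma_C$ and $\sigma_I$, and put $\sigma^2=\sigma_C^2+\sigma_I^2$.

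The dominant unconstrained pattern is $w^L=w^R=r(x-\alpha)$, where $r>0$ is the principal eigenfunction of convolution with $I*C$ on the unit disc. It is a fixed point under M1 constraints on either or both layers. The heuristic of [12] predicts that the constraints stabilize it.

**Conclusion 3** *With short-range lateral excitation and weakly correlated eyes, M1 input constraints destabilize this pattern, and columns begin to form.*

**Theorem 5** *For every $\sigma>0$ there are $\sigma_0,\kappa_0>0$ with the following property. Suppose $\sigma_I<\sigma_0$ and $\kappa<\kappa_0$, and input cells have M1 constraints, with or without output constraints. Then the dynamics linearized about $r$ have an exponentially growing mode in which the net ocular dominance of the cell at $x$ is a nonzero sinusoid in $x$. Its period lies between 0.56 and 0.82 arbor diameters.*

The proof turns on the two ways of counting synapses: there is a spatial frequency at which the Fourier transforms of $r$ and $r^2$ have opposite signs. Sign changes of a Fourier transform cause clustering in models of species competition in a similar way [14]. A related analysis of Gaussian layers with subtractive input constraints is given in [7].

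## 4 Discussion

The inability of multiplicative constraints to segregate correlated eyes does not follow from the linearity of the Hebb rule. In an excitatory layer, it depends on which cells are constrained and on what they conserve. The distinction between M1 and M2 input constraints decides whether segregated fixed points can exist at all.

Eq. 5 also gives a test that needs no knowledge of the arbors or of the shapes of $I$ and $C$. For example, suppose eyes with $\kappa=1/4$ have settled into a segregated state under input constraints alone. Then the synaptic strengths from some retinal position must span nearly a hundredfold range.

Several limits should be noted:

1. The thresholds concern fixed points at which no weight is saturated. We have not shown that every trajectory converges, and we have not treated $\kappa$ exactly at threshold.
2. The thresholds are extremes over all excitatory networks, so a given network may need a much smaller $\kappa$. The segregation constructed to attain them is weak. The nearly monocular cells of Theorem 4(a) need a large range, and they hold a small share of the total synaptic strength.
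3. Theorem 5 is a linear result. It does not determine the final state or estimate $\sigma_0$ and $\kappa_0$, which we expect to be small.
4. Lateral inhibition lies outside Definition 1.

## A Proofs of the Theorems

Let $\pi_i=A_is_iH_i$ and $\langle \mathbf f,\mathbf f'\rangle=\sum_i\pi_if_if_i'$, with norm $\|\cdot\|$. The matrix $\pi_iP_{ij}=A_is_iK_{ij}A_js_j$ is symmetric and positive semidefinite. Hence $P$ is self-adjoint, with spectrum in $[0,1]$. At a fixed point, Eq. 3 reads

$$\pi_i(y_i-m_i)=\delta_\alpha A_is_i^2(1-m_i^2).\tag{6}$$

When the range is at most $\rho$, we choose $\ell_\alpha>0$ so that all weights from position $\alpha$, divided by $\ell_\alpha$, lie in $\mathcal J=[\rho^{-1/2},\rho^{1/2}]$. The same then holds for any weighted arithmetic or harmonic mean of these weights.

### A.1 Unconstrained input cells, and M2 constraints

*Proof of Theorem 1.* Let $F(m)=m/(1-m^2)$. By Eq. 6,

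$$\langle F(\mathbf m),\mathbf y-\mathbf m\rangle=\sum_\alpha\delta_\alpha\sum_{i\in\alpha}A_is_i^2m_i.$$

This is zero. Without input constraints, $\delta_\alpha=0$. With M2 input constraints, the inner sum is $\frac14\sum_{i\in\alpha}A_i[(w_i^L)^2-(w_i^R)^2]=0$.

Since $F$ is increasing,

$$\langle F(\mathbf m),\mathbf m-P\mathbf m\rangle=\tfrac12\sum_{i,j}\pi_iP_{ij}\,[F(m_i)-F(m_j)]\,(m_i-m_j)\ge0.$$

So $0\le(\theta-1)\langle F(\mathbf m),\mathbf m\rangle$, which forces $\mathbf m=0$. •

### A.2 The upper bound with constraints on both layers

*Proof of Theorem 2.* The hypothesis on $\kappa$ is equivalent to $\theta<1-d^2$. We first show that for any numbers $c_i\in\mathcal J$, any $\mathbf m\ne0$, and $\mathbf y=\theta P\mathbf m$,

$$\sum_i\pi_ic_im_i(y_i-m_i)<0.\tag{7}$$

This is clear if $\mathbf y=0$. Otherwise, we complete the square, as in the inequality of Kantorovich [9]:

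$$m_iy_i+c_im_i(y_i-m_i)\le\frac{(1+c_i)^2}{4c_i}\,y_i^2\le\frac{y_i^2}{1-d^2}.$$

Also $\langle\mathbf m,\mathbf y\rangle=\theta\langle\mathbf m,P\mathbf m\rangle\ge\theta\|P\mathbf m\|^2=\|\mathbf y\|^2/\theta$. So the sum in Eq. 7 is at most $[(1-d^2)^{-1}-\theta^{-1}]\,\|\mathbf y\|^2<0$.

At a fixed point, $s_i(1-m_i^2)$ is the harmonic mean of $w_i^L$ and $w_i^R$. We may therefore take $c_i=\ell_\alpha/[s_i(1-m_i^2)]$. By Eqs. 6 and 4, the sum in Eq. 7 then equals $\sum_\alpha\ell_\alpha\delta_\alpha\sum_{i\in\alpha}A_is_im_i=0$. Hence $\mathbf m=0$.

By the symmetry between the eyes, the linearization at a binocular point separates into sum and difference parts. The difference part is $\dot m_i=\Gamma_i(y_i-m_i)-\delta_\alpha$, subject to Eq. 4, with $\mathbf s$ held at its fixed-point value. The derivative of $\frac12\sum_\alpha\ell_\alpha\sum_{i\in\alpha}A_is_im_i^2$ along this flow is the sum in Eq. 7 with $c_i=\ell_\alpha/s_i$. It is negative definite, which proves stability. •

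### A.3 The upper bound with input constraints alone

The quadratic argument is not sharp in this case, and we use a higher power matched to $\rho$. Let

$$q=\frac{1+d^2}{1-d^2}>1,\qquad F(u)=|u|^q\operatorname{sgn}u.$$

**Lemma** *For all real $u$ and all $c\in\mathcal J$,*

$$c\,F(u)\,(1+du)\ge u-d.\tag{8}$$

*Proof.* Note that $\sqrt\rho=(1+d)/(1-d)$. For $t\ge0$, the function $\sqrt\rho\,(t-d)/(1+dt)$ is concave, with value $1$ and slope $q$ at $t=1$. The convex function $t^q$ has the same tangent there, so

$$t^q\ge\sqrt\rho\,\frac{t-d}{1+dt}.$$

This gives Eq. 8 for $u\ge0$. Replacing $t$ by $1/t$ gives $\sqrt\rho\,t^q(1-dt)\le t+d$. That is Eq. 8 for $u=-t$ when $0<dt<1$. When $dt\ge1$, the left side of Eq. 8 is nonnegative and the right side is negative. •

*Proof of Theorem 3.* The hypothesis on $\kappa$ is equivalent to $1-\theta>\theta d^2$.

*The fixed-point equations.* At a fixed point, $w_i^E=h_i^E/b_\alpha^E$. Put $\eta_\alpha=(b_\alpha^L-b_\alpha^R)/(b_\alpha^L+b_\alpha^R)$, and let $\mu_i=A_iH_i/\sum_{j\in\alpha}A_jH_j$ for $i\in\alpha$. Since the two eyes have equal totals,

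$$\eta_\alpha=\sum_{i\in\alpha}\mu_iy_i,\qquad m_i=\frac{y_i-\eta_\alpha}{1-\eta_\alpha y_i}.\tag{9}$$

We drop the subscript on $\eta$. Eq. 9 gives $y_i-m_i=\eta\,\omega_i$, where $\omega_i=(1-y_i^2)/(1-\eta y_i)>0$. Substituting $w_i^E=h_i^E/b_\alpha^E$ shows that

$$\frac1{s_i\omega_i}=\frac{1-\eta}{2w_i^L}+\frac{1+\eta}{2w_i^R}.$$

So, with $\hat s_i=s_i/\ell_\alpha$, both $\hat s_i$ and $\hat s_i\omega_i$ lie in $\mathcal J$.

*An identity.* Using Eq. 2, define

$$z_\xi=\sum_jk_{\xi j}A_js_j,\qquad g_\xi=\frac1{z_\xi}\sum_jk_{\xi j}A_js_jm_j\in(-1,1).$$

Let $\mathbb E_i$ denote the average over $\xi$ with probabilities $k_{\xi i}z_\xi/H_i$. Then $y_i=\theta\,\mathbb E_ig$. Put $\Phi_i=\mathbb E_i[F(g)(g-m_i)]$. By the definition of $g_\xi$,

$$\sum_i\pi_i\Phi_i=\sum_\xi z_\xi F(g_\xi)\sum_ik_{\xi i}A_is_i(g_\xi-m_i)=0.\tag{10}$$

We will show that each position contributes a nonnegative amount to this sum, and a positive amount unless $m_i=0$ for all $i\in\alpha$. This proves $\mathbf m=0$.

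Write $g-m_i=(1-\theta)g+(\theta g-y_i)+\eta\omega_i$. The middle term contributes $\theta$ times the covariance of $F(g)$ and $g$, which is nonnegative. Hence

$$\Phi_i\ge\mathbb E_i\big[F(g)\,\big((1-\theta)g+\eta\omega_i\big)\big].\tag{11}$$

*Positions with $\eta=0$.* Here $\Phi_i\ge(1-\theta)\mathbb E_i|g|^{q+1}$. This is positive unless $y_i=0$, and $m_i=y_i$.

*Positions with $\eta\ne0$.* Reversing the signs of $g,\mathbf y,\mathbf m$ and $\eta$ leaves $\Phi_i$ unchanged, so assume $\eta>0$. Let $\tau=\eta/(\theta d)$. We claim that

$$\hat s_i\Phi_i\ge d\,\tau^q\,(y_i-\eta)\qquad\text{for all }i\in\alpha.\tag{12}$$

Suppose first that $\omega_i\le1$. Then $1-\theta>\theta d^2\omega_i$, and $F(g)g\ge0$. With $u=g/\tau$, Eqs. 11 and 8 give

$$\hat s_i\Phi_i\ge\eta\tau^q\,\mathbb E_i[\hat s_i\omega_iF(u)(1+du)]\ge\eta\tau^q(\mathbb E_iu-d)=d\,\tau^q(y_i-\eta).$$

The first inequality is strict if $y_i\neq0$.

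Suppose instead that $\omega_i>1$. Then $0<y_i<\eta$, so $-\eta\le m_i<0$. The product $F(g)(g-m_i)$ is negative only for $m_i<g<0$. Its minimum is

$$-\frac{q^q}{(q+1)^{q+1}}\,|m_i|^{q+1}\ge-\frac{|m_i|^{q+1}}{2(q+1)}.$$

Because $g<1$, the probability that $g<0$ is at most $1-\mathbb E_ig=1-y_i/\theta\le1-\eta y_i$. Moreover,

$$|m_i|(1-\eta y_i)=\eta-y_i,\qquad \frac{\sqrt\rho}{2(q+1)}=\frac{(1+d)^2}{4}\le1,\qquad |m_i|^q\le(\theta d\tau)^q\le d\,\tau^q.$$

Together with $\hat s_i\le\sqrt\rho$, these give Eq. 12.

Now multiply Eq. 12 by $\mu_i$ and sum over $i\in\alpha$. The right side sums to zero by Eq. 9. Some $i$ has $y_i\ge\eta$; for it $\omega_i\le1$ and the inequality is strict. Since $\pi_i$ is a fixed positive multiple of $\mu_i\hat s_i$ at position $\alpha$, that position contributes a positive amount to Eq. 10.

The last statement of the theorem holds because every fixed point has finite range and $\kappa_{\rm in}(\rho)<1/3$. •

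### A.4 Networks that attain the thresholds

In both constructions, position $\alpha$ connects to two output cells $e_\alpha$ and $f_\alpha$, and each output cell has just one connection. We take $C\equiv1$ and $I=K$, so any $K$ of the form of Eq. 2 with positive diagonal is allowed. The *mirror image* exchanges labels $1\leftrightarrow2$ and $3\leftrightarrow4$.

*Proof of Theorem 4(a).* Use two positions and a parameter $0<t<1$. Let $A_e=t$, $A_f=t^{-2}$, $s_e=1$ and $s_f=t^2$. The output constraints hold $\mathbf s$ fixed. Let $\mathbf k_1$ have entry $1$ at $e_1$, entry $t$ at $f_2$, and zeros elsewhere, and let $\mathbf k_2$ be its mirror image. Then

$$\Gamma_e=2t,\qquad\Gamma_f=2,\qquad y_{e_1}=y_{f_2}=\tfrac\theta2(m_{e_1}+m_{f_2}).$$

By Eq. 4 we can write $m_{e_\alpha}=u_\alpha$ and $m_{f_\alpha}=-tu_\alpha$. Eliminating $\delta_1$ from Eq. 3 gives

$$\Big[\frac1{1-u_1^2}+\frac t{1-t^2u_1^2}\Big]\dot u_1=\frac{t\,[\theta(u_1-tu_2)-2u_1]}{1-u_1^2}-\frac{\theta(u_2-tu_1)+2tu_1}{1-t^2u_1^2},$$

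together with its mirror image. Note that $\partial\dot u_1/\partial u_2<0$.

The line $u_1=-u_2=u$ is invariant. On it, with $c=\theta(1+t)/2$, the velocity $\dot u$ is a positive multiple of

$$u\,\big[(c-t)(1-u^2)-t(1-c)(1-t^2u^2)\big].$$

The bracket is linear in $u^2$ and negative at $u=1$. It is positive at $u=0$ exactly when $\theta>4t/(1+t)^2$, that is, when $\kappa<\kappa_{\rm both}(t^{-2})$. In that case the flow on the line leaves $0$ and converges to $\pm u_*$, where

$$u_*^2=\frac{c(1+t)-2t}{c(1+t^3)-t-t^3},$$

and the eigenvalue along the line at $u_*$ is negative.

By symmetry, the Jacobian at $(u_*,-u_*)$ has equal diagonal entries and equal, negative off-diagonal entries. So its eigenvalue along $(1,1)$ is smaller than its eigenvalue along $(1,-1)$, and the fixed point is stable.

Given $\kappa<\kappa_{\rm both}(\rho)$, let $t_1\in(0,1)$ solve $4t_1/(1+t_1)^2=\theta$. Then $t_1^{-2}<\rho$. As $t$ increases to $t_1$, $u_*\to0$, so the range of the fixed point tends to $t_1^{-2}$. Thus $t$ slightly below $t_1$ suffices. As $t\to0$ with $\kappa$ fixed, $u_*\to1$, which gives the second claim.

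The example of section 1 has $t=0.1$ and $\theta=2/3$, with $A$ multiplied by 10. There $u_*\approx0.874$. •

*Proof of Theorem 4(b).* Without output constraints, the summed weights of the two eyes can also become unstable. We therefore add two positions whose role is to stabilize the sum. In this proof $d\in(0,1)$ is a free parameter.

*The network.* Put $p=(1+d)/2$, $p'=(1-d)/2$ and $n=pp'$. Let $c\in(0,1)$ solve

$$(2-c)(1-2n-cn)=1-2cn.\tag{13}$$

The difference of the two sides is quadratic in $c$. It equals $d^2$ at $c=0$ and $-n$ at $c=1$. So this root is unique, simple, and analytic in $d$.

For $\epsilon>0$, define $J(i,\xi)$, $\xi=1,\dots,4$, by the following entries and their mirror images, all others being zero:

$$J(e_1,1)=p,\qquad J(f_1,2)=p',$$
$$J(e_3,3)=\epsilon(p-cn),\qquad J(f_3,4)=\epsilon(p'-cn),\qquad J(e_3,1)=J(f_3,1)=\epsilon cn.$$

Let $J_i$ and $N_\xi$ be its row and column sums. Take reference weights $\bar w_e=1$ and $\bar w_f=(p'/p)^2$. Take rates $\gamma_1=\gamma_2=1$ and $\gamma_3=\gamma_4=\gamma$, with $\gamma>0$ to be chosen. Set

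$$A_i=\frac{J_i}{\gamma_\alpha\bar w_i^2},\qquad k_{\xi i}=\frac{J(i,\xi)}{A_i\bar w_i\sqrt{N_\xi}}.$$

Let $v_i^E=w_i^E/\bar w_i$. Since $A_e\bar w_e:A_f\bar w_f=p':p$, the constraint surface through $\bar{\mathbf w}$ is parametrized by

$$v^E_{e_\alpha}=1+pu_\alpha^E,\qquad v^E_{f_\alpha}=1-p'u_\alpha^E.$$

Define

$$Z_\xi^E=\frac1{N_\xi}\sum_jJ(j,\xi)\,v_j^E,\qquad Y_i^E=\frac1{J_i}\sum_\xi J(i,\xi)\,\frac{Z_\xi^E+\kappa Z_\xi^{E'}}{1+\kappa}.$$

Then $h_i^E=\gamma_\alpha\bar w_iY_i^E$, and Eq. 1 becomes

$$\dot u_\alpha^E=\gamma_\alpha U_\alpha^E,\qquad U_\alpha^E=Y^E_{e_\alpha}-Y^E_{f_\alpha}-(p'Y^E_{e_\alpha}+pY^E_{f_\alpha})\,u_\alpha^E.$$

The functions $U$ do not involve $\gamma$, and they extend analytically through $\epsilon=0$.

*Linearization at $\mathbf u=0$.* Perturbations split into sums and differences of the eyes, and into mirror-even and mirror-odd parts. In the coordinates $(u_1,u_3)$, the four blocks are

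$$D(B^\pm-1)\ \text{ for sums},\qquad D(\theta B^\pm-1)\ \text{ for differences},\qquad D=\operatorname{diag}(1,\gamma).$$

For mirror-even perturbations, $Z_1=Z_2$, so the first row of $B^+$ is zero. Also $B^+_{22}=cd\,\partial(Z_3-Z_1)/\partial u_3$. Both derivatives lie in $[-p',p]$, so $|B_{22}^+|<1$. Thus both even blocks are triangular with negative diagonals.

For mirror-odd perturbations, the first-order changes are

$$\delta Z_1=\beta u_1+\beta'u_3,\qquad \delta Z_3=\frac{1-2n-cn}{1-2cn}\,u_3,$$

where $\beta=(1+d^2)/(2N_1)$, $\beta'=\epsilon cnd/N_1$ and $N_1=1+2\epsilon cn$. The change in $Y_e-Y_f$ is $2\,\delta Z_1$ at position 1, and $(2-c)\,\delta Z_3-cd\,\delta Z_1$ at position 3. By Eq. 13,

$$B^-=\begin{pmatrix}2\beta&2\beta'\\-cd\beta&1-cd\beta'\end{pmatrix},\qquad\det(B^--1)=cd\beta'>0.$$

For fixed $\epsilon>0$ and large $\gamma$, both odd blocks have negative trace. The odd sum block is then stable, and only the odd difference block can fail to be.

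*The segregated branch.* Let $\mathcal S$ be the invariant subspace on which $\mathbf u^R$ is the mirror image of $\mathbf u^L$. It consists of the odd difference and even sum directions. Use the coordinates $(u_1^L\mp u_2^L)/2$ and $(u_3^L\mp u_4^L)/2$, and the same combinations of the $U_\alpha^L$. Call the first two coordinates $X$ (odd) and $X'$ (even).

Let $d_0$ solve $\theta(1+d_0^2)=1$. Since $\kappa<\kappa_{\rm in}(\rho)$, we have $d_0<(\sqrt\rho-1)/(\sqrt\rho+1)$.

At $\mathbf u=0$ and $\epsilon=0$, the Jacobian of the last three equations in the last three coordinates is triangular, with diagonal $-1,\ \theta-1,\ B_{22}^+-1$. Its determinant is negative. So near $(X,d,\epsilon)=(0,d_0,0)$ these equations determine the last three coordinates analytically. By mirror symmetry, the remaining equation has the form

$$R=X\,Q(X^2,d,\epsilon)=0.$$

At $\epsilon=0$, put $\vartheta=\theta(1+d^2)$. The first two equations are

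$$\tfrac12(U_1-U_2)=(\vartheta-1)X-d\,(1-\tfrac12\vartheta)XX',\qquad\tfrac12(U_1+U_2)=-(1+dX')X'+\tfrac12d\vartheta X^2.$$

Hence $Q(0,d,0)=\theta(1+d^2)-1$, which has a simple, increasing zero at $d_0$. At that point $\partial Q/\partial(X^2)=-d_0^2/4<0$.

Fix a small $\epsilon>0$. By continuity, $Q(0,d,\epsilon)$ has a simple, increasing zero $d_\epsilon$ near $d_0$, and $\partial Q/\partial(X^2)<0$ there. Next fix $\gamma$ so large that both odd traces are negative at $d_\epsilon$. At $d=d_\epsilon$ and $\mathbf u=0$, the full Jacobian then has one zero eigenvalue, belonging to $\mathcal S$, and seven eigenvalues with negative real part.

For $d$ slightly above $d_\epsilon$, there is a small root $X>0$ with $\partial R/\partial X<0$. The seven stable eigenvalues remain stable at this fixed point. The determinant of its Jacobian on $\mathcal S$ is $\gamma^2\,\partial R/\partial X$ times the negative $3\times3$ determinant above, so it is positive. The three stable eigenvalues in $\mathcal S$ have a negative product, so the fourth is negative too.

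This fixed point is therefore stable, and it is segregated because $X\ne0$. Its range is as close as we wish to $[(1+d_0)/(1-d_0)]^2$, which is less than $\rho$. •

### A.5 The uniform layer

*Proof of Theorem 5.* Let $G=I*C$, the Gaussian density of width $\sigma$. Let $\mathcal G$ be convolution with $G$ on the unit disc, let $\mathcal Gr=\gamma r$, and put $T=\mathcal G/\gamma$. For any nonzero continuous $f\ge0$, $T^nf$ converges uniformly to a positive multiple of $r$.

Convolution with a Gaussian takes a nonzero, nonnegative, radially nonincreasing function to a strictly decreasing one. So $r$, and $T^n1$ for $n\ge1$, are strictly decreasing in the radius.

A hat will denote the Fourier transform over the disc. Let $j_1\approx2.405$ and $j_2\approx5.520$ be the first two zeros of the Bessel function $J_0$. Let $j_*\approx3.832$ be the first positive zero of $J_1$.

*Step 1: $\hat r$ first turns negative between $j_*$ and $j_2$.* Integrating by parts,

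$$\hat r(q)=\frac{2\pi}q\Big[r(1)J_1(q)-\int_0^1r'(a)\,aJ_1(qa)\,da\Big]>0\qquad\text{for }0<q\le j_*.$$

Now let $\varphi(a)=J_0(j_1a)$ on the disc, extended by zero. Then $(\Delta+j_1^2)\varphi$ is a positive measure on the unit circle, so $(\Delta+j_1^2)\mathcal G\varphi>0$. For $0<a<1$,

$$\big(a\varphi^2\,(\mathcal G\varphi/\varphi)'\big)'=a\varphi\,(\Delta+j_1^2)\mathcal G\varphi>0.$$

Hence $\mathcal G\varphi/\varphi$ is increasing.

On radial functions, the kernel of $\mathcal G$ is $I_0(aa'/\sigma^2)$ times positive functions of $a$ and of $a'$, where $I_0$ is the modified Bessel function. This kernel has monotone likelihood ratio, because $tI_0'(t)/I_0(t)$ is increasing. So if $f/\varphi$ is nondecreasing, then so is $\mathcal Gf/\mathcal G\varphi$. For $f\ge0$, so is $\mathcal Gf/\varphi$.

Iterating from $f=\varphi$ shows that $r/\varphi$ is nondecreasing. It is not constant, since $r(1)>0$. The function $J_0(j_2a)$ is orthogonal to $\varphi$ on the disc and changes sign once, from positive to negative. Therefore $\hat r(j_2)<0$.

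Let $q_1=\inf\{q>0:\hat r(q)<0\}$. Then $j_*<q_1<j_2$ and $\hat r(q_1)=0$. Since $J_0(q_1a)$ changes sign exactly once on $(0,1)$,

$$\widehat{fr}(q_1)>0\qquad\text{for every strictly decreasing radial }f.\tag{14}$$

Put $t_n(q)=\widehat{(T^n1)\,r}(q)$. By Eq. 14, the numbers $t_n(q_1)$ are positive for $n\ge1$, and so is their limit. The $t_n$ are equicontinuous, and $t_0=\hat r$. So we can fix $q\in(q_1,j_2)$, close to $q_1$, such that

$$\hat r(q)<0<\widehat{r^2}(q),\qquad\inf_{n\ge1}t_n(q)>|t_0(q)|.\tag{15}$$

*Step 2: a growing mode.* Let $W=(w^L-w^R)/2$ and $\mathbf v=x-\alpha$. By Eqs. 3 and 4, the linearized difference obeys

$$\dot W=\theta KW-\gamma W-\delta(\alpha)\,r(\mathbf v),\qquad\int W\,dx=0,$$

whether or not output cells are constrained.

Let $\nu=\sigma_C^2/\sigma^2$. Take a vector $\mathbf q$ of length $q$, put $\mathbf k=\mathbf q/\nu$, and try

$$W=e^{\lambda t}\,e^{i\mathbf k\cdot\alpha}\,e^{i\mathbf q\cdot\mathbf v}\,\phi(\mathbf v).$$

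A Gaussian integral gives

$$\int C(\mathbf u)\,I(\mathbf v+\mathbf u)\,e^{-i\mathbf k\cdot\mathbf u}\,d\mathbf u=\varepsilon\,G(\mathbf v)\,e^{i\mathbf q\cdot\mathbf v},\qquad\varepsilon=e^{-\nu\sigma_I^2|\mathbf k|^2/2}.$$

So $K$ acts on $\phi$ as $\varepsilon\mathcal G$. With $z=\theta\varepsilon\gamma/(\lambda+\gamma)\in(0,1)$, the evolution equation is solved, for a suitable $\delta\propto e^{\lambda t+i\mathbf k\cdot\alpha}$, by

$$\phi=\sum_{n\ge0}z^n\,T^n(re^{-i\mathbf q\cdot\mathbf v}).$$

The constraint holds if

$$\sum_{n\ge0}c_nz^n=0,\qquad c_n=\int e^{i\mathbf q\cdot\mathbf v}\,T^n(re^{-i\mathbf q\cdot\mathbf v})\,d\mathbf v.$$

The $c_n$ are real, by the symmetry $\mathbf v\to-\mathbf v$. They satisfy $|c_n|\le c_0=\int r$, and

$$c_n\to\hat r(q)\,\widehat{r^2}(q)\Big/\int r^2<0.$$

Thus the series is positive for $0\le z<1/2$ and tends to $-\infty$ as $z\to1$. It has a root $z_0\in[1/2,1)$, which depends only on $\sigma$ and our choice of $q$. The corresponding growth rate is

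$$\lambda=\gamma\,(\theta\varepsilon/z_0-1).$$

This is positive when $\kappa$ and $\sigma_I$ are small.

*Step 3: the mode is a pattern of columns.* The net ocular dominance of the cell at $x$ is

$$\int W\,d\alpha=e^{\lambda t}\,e^{i\mathbf k\cdot x}\int e^{i(\mathbf q-\mathbf k)\cdot\mathbf v}\phi\,d\mathbf v.$$

As $\sigma_I\to0$ with $\sigma$ fixed, $\mathbf k\to\mathbf q$. The last integral then tends to $\sum_nz_0^nt_n(q)$, which is positive by Eq. 15 and $z_0\ge1/2$.

So for small $\sigma_I$, the real part of $W$ gives a nonzero sinusoid with $j_*<|\mathbf k|<j_2$. Its period, in arbor diameters, lies between $\pi/j_2>0.56$ and $\pi/j_*<0.82$. •

## References

[1] A. Berman and N. Shaked-Monderer. *Completely Positive Matrices.* World Scientific, 2003.

[2] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

[3] Y. Choe, R. Miikkulainen, and L.K. Cormack. Effects of presynaptic and postsynaptic resource redistribution in Hebbian weight adaptation. *Neurocomputing*, 32–33:77–82, 2000.

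[4] P. Dayan. Competition and arbors in ocular dominance. In *Advances in Neural Information Processing Systems 13*. MIT Press, 2001.

[5] T. Elliott. An analysis of synaptic normalization in a general class of Hebbian models. *Neural Comput.*, 15:937–963, 2003.

[6] T. Elliott and N.R. Shadbolt. Multiplicative synaptic normalization and a nonlinear Hebb rule underlie a neurotrophic model of competitive synaptic plasticity. *Neural Comput.*, 14:1311–1322, 2002.

[7] F. Fumarola, B. Hein, and K.D. Miller. Mechanisms for spontaneous symmetry breaking in developing visual cortex. *Phys. Rev. X*, 12:031024, 2022.

[8] G.J. Goodhill. Topography and ocular dominance: a model exploring positive correlations. *Biol. Cybern.*, 69:109–118, 1993.

[9] L.V. Kantorovich. Functional analysis and applied mathematics. *Uspekhi Mat. Nauk*, 3(6):89–185, 1948.

[10] C. von der Malsburg. Development of ocularity domains and growth behavior of axon terminals. *Biol. Cybern.*, 32:49–62, 1979.

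[11] K.D. Miller, J.B. Keller, and M.P. Stryker. Ocular dominance column development: Analysis and simulation. *Science*, 245:605–615, 1989.

[12] K.D. Miller and D.J.C. MacKay. The role of constraints in Hebbian learning. Caltech CNS Memo 19, 1992. Abridged version in *Neural Comput.*, 6:100–126, 1994.

[13] L. Wiskott and T.J. Sejnowski. Constrained optimization for neural map formation: A unifying framework for weight growth and normalization. *Neural Comput.*, 10:671–716, 1998.

[14] S. Pigolotti, C. López, and E. Hernández-García. Species clustering in competitive Lotka–Volterra models. *Phys. Rev. Lett.*, 98:258101, 2007.

[15] L.-H. Zhang, L.-Z. Liao, and L.-M. Sun. Towards the global solution of the maximal correlation problem. *J. Global Optim.*, 49:91–107, 2011.
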